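# Tight Bounds on Successive Convex Youla Restrictions in Distributed Control

Claude

*Autonomous unpublished manuscript*

## Abstract

When an information structure is not quadratically invariant (QI), a common remedy is to optimize the disturbance feedback (Youla) parameter over a convex set on which the structure is guaranteed. The generalized sparsity subspaces of Furieri and Kamgarpour are sets of this kind. We ask how far the remedy can go if arbitrary convex sets are allowed and the design is repeated in rounds, each set containing the previous solution.

For a finite horizon and QI groups of gains with a given acyclic precedence graph, the worst-case number of rounds needed from the open loop is exactly the ranking number of the graph. For horizon $N$, every controller can be reached in $N$ rounds. This many are necessary for almost every plant with $n$ states, inputs and outputs, if each input sees its own output and boundedly many others and $n$ is large. Given suitable intermediate controllers, re-centered generalized sparsity subspaces attain both bounds. An infinite horizon version for stable plants gives the tree-depth of a symmetric network as a worst-case lower bound. Finally, for a platoon of fixed length $\nu\ge 2^r$ and long horizons, the best worst-case spacing error after $r\ge1$ rounds is $\Theta(N/2^r)$, while the optimum is bounded independently of $N$.

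## 1 Introduction

Power grids, vehicle formations and other networked systems are run by many controllers, each of which sees only a few of the measurements. Optimal policies can then be nonlinear [1], and even the search for the best linear policy is usually non-convex.

The tractable cases are well understood. Partially nested structures were identified in [2]. More generally, quadratic invariance (QI) turns a subspace constraint on the controller into the same constraint on the Youla parameter [3]. Lessard and Lall [4] proved the converse: without QI, the admissible Youla parameters do not form a convex set, or even a set that is star-shaped about the origin.

Beyond QI, one can optimize over a convex subset of the admissible parameters. QI sparsity subsets were proposed for this purpose in [5]. Furieri and Kamgarpour [6] introduced the larger family of *generalized sparsity subspaces* (GSS), later developed into sparsity invariance [7]. They asked for better choices of a GSS, and for sparsity preserving subspaces of other kinds.

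We study the limit of all such improvements. The designer may use any convex set of admissible parameters, and may afterwards choose a new one through the controller just obtained. How many rounds does it take to reach a given controller? In these terms, [4] shows that one round is not always enough when QI fails. We know of no larger lower bound. The recent obstructions in [8] also concern a single exact reformulation. Iterative designs that are convex in other coordinates, as in [8, Section 4.4] and [9], are outside our model.

We make three contributions. First, we show that the ranking number [10] of an acyclic precedence graph is the exact worst-case number of rounds over a finite horizon. For generic large plants with sparse information, the exact number is the horizon itself. Re-centered GSS attain both numbers, so no other class of convex restrictions can lower them. The thresholds are abrupt: there are problems whose optimal worst-case error is arbitrarily small, but where one round too few leaves an error of at least one. Second, for stable plants over an infinite horizon, we extend the worst-case lower bound to graphs with cycles. It is the tree-depth [11] when the graph is symmetric. Last, for the platoon architecture of [6] with noise-free sensors and no force limit, we determine the best spacing error after $r$ rounds, within a factor of four as the horizon grows.

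The upper bounds use sequential loop closing [12], with loops ordered as in nested dissection [13]. Lemma 1 moves a computation from [4] to an arbitrary base controller. The parameter count in Lemma 2 is in the spirit of Valiant's proof that generic matrices are rigid [14].

Section 2 defines the model. Sections 3 and 4 treat finite and infinite horizons, and Section 5 treats platoons.

*Notation:* A sparsity subspace consists of all matrices that vanish outside a given set of entries. A matrix partitioned by time is causal if it is block lower triangular, and strictly causal if its diagonal blocks are also zero. A subspace $\mathcal T$ is QI with respect to $G$ if $XGX\in\mathcal T$ for all $X\in\mathcal T$. Paths are directed and have distinct vertices. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+Hw_k,$$
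with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $x_0=0$. Stacking the times $0,\dots,N-1$ gives $y=Gu+\eta$. Here $\eta$ is the open-loop output, and $G$ is strictly causal with blocks $G_{l,k}=CA^{l-k-1}B$ for $l>k$. The information structure is a sparsity subspace $\mathcal S$ of causal matrices.

> **Problem 1.** Over the policies $u=Ly+g$ with $L\in\mathcal S$, minimize a convex function of the closed-loop response, subject to robust polytopic constraints on states and inputs.

Equivalently $u=Q\eta+\bar u$, where the offset $\bar u$ is free and
$$Q=\phi(L):=L(I-GL)^{-1}=(I-LG)^{-1}L.$$
The map $\phi$ is a bijection of the causal matrices. Problem 1 is convex in $(Q,\bar u)$ except for the requirement $Q\in\phi(\mathcal S)$ [6, 15].

A *convex restriction* is any convex subset of $\phi(\mathcal S)$. The sparsity preserving subspaces of [6] are convex restrictions containing $0$. Among them are GSS, which prescribe one sparsity pattern for $Q$ and another for $QG$. Auxiliary variables are covered as well, since projections of convex sets are convex.

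> **Problem 2 (round $t$).** Given $L^{t-1}\in\mathcal S$, choose a convex restriction $\mathcal R_t$ containing $\phi(L^{t-1})$, and return $L^t$ with $\phi(L^t)\in\mathcal R_t$.

Keeping the previous solution in $\mathcal R_t$ ensures that optimizing over $\mathcal R_t$ cannot make the design worse. Some such anchor is needed for the question to have content, because the singleton containing the optimum is convex.

**Definition 1.** A pair $L,L'\in\mathcal S$ is a *step* if the segment from $\phi(L)$ to $\phi(L')$ lies in $\phi(\mathcal S)$. The least number of steps leading from $L^0$ to $L$ is denoted $d(L^0,L)$.

Thus $d$ is the link distance in $\phi(\mathcal S)$, and it equals the least number of rounds that can produce $L$ from $L^0$. A lower bound on $d$ holds however the sets and iterates are chosen. An upper bound only asserts that suitable iterates exist. These iterates may depend on $L$ and need not satisfy the state and input constraints.

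## 3 Solution Approach

Suppose that two gains change in the same round and that a signal can travel from one to the other. The closed loop then depends on the product of the two changes, which bends the segment. Gains that are still zero block such signals. This suggests switching on last the gains that separate the others.

To make this precise, partition the free entries of $L$ into groups, so that $\mathcal S=\bigoplus_{v\in\mathcal V}\mathcal S_v$ and $L=\sum_vL_v$. Adapting [2], the *precedence graph* $\Gamma$ has an arc $a\to b$, for $a\ne b$, when $\mathcal S_bG\mathcal S_a\ne\{0\}$.

**Definition 2.** A *ranking* of $\Gamma$ is a map $c:\mathcal V\to\{1,\dots,r\}$ with the following property: no path joins two distinct vertices of the same label $t$ while all its interior vertices, if any, have labels below $t$. The least possible $r$ is the *ranking number* $\rho(\Gamma)$.

This is equivalent to the definition in [10]. For a symmetric graph, $\rho$ is the tree-depth [11].

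**Theorem 1.**

(a) *For every plant and every $\mathcal S$, we have $d(L^0,L)\le N$ for all $L^0,L\in\mathcal S$.*

(b) *If $\Gamma$ is acyclic and each $\mathcal S_v$ is QI with respect to $G$, then $d(0,L)\le\rho(\Gamma)$ for all $L\in\mathcal S$.*

*In both cases, every round can use a GSS re-centered at the current controller.*

Our main result is that no convex restrictions can improve (b) in the worst case, for any graph. Let $\Gamma$ be acyclic on $\mathcal V=\{0,\dots,\nu-1\}$, numbered so that $a\to b$ implies $a<b$. Take $N\ge\nu$ and $q=\nu^4$. Give each vertex $q$ inputs and $q$ outputs, with
$$y^b_k=w^b_k+\sum_{a:\,a\to b}W_{ba}\,u^a_{k-(b-a)},\qquad W_{ba}\in\mathbb R^{q\times q},\tag{1}$$
where inputs vanish at negative times.

The controller is fully decentralized: each scalar input sees the history of the corresponding scalar output. Let $\mathcal S_v$ contain the gains at vertex $v$. Then $\mathcal S_vG\mathcal S_v=\{0\}$, and the precedence graph is $\Gamma$ when all $W_{ba}$ are nonzero.

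**Theorem 2.** *For almost every choice of the matrices $W_{ba}$ in (1), we have $d(L^0,L)\ge\rho(\Gamma)$ for all $L^0,L\in\mathcal S$ such that $L$ and $L-L^0$ are invertible. In particular, $d(0,L)=\rho(\Gamma)$ for every invertible $L\in\mathcal S$.*

The difficulty is that intermediate controllers can be tuned so that signals along different paths cancel. We use two lemmas. The first describes steps, and the second rules out large cancellations.

**Lemma 1.** *Let $L\in\mathcal S$ and $M=(I-GL)^{-1}G$.*

(a) *If $L,L+\Delta$ is a step, then $\Delta M\Delta\in\mathcal S$.*

(b) *If a sparsity subspace $\mathcal T\subseteq\mathcal S$ is QI with respect to $M$, then*
$$\phi(L+\mathcal T)=\phi(L)+(I-LG)^{-1}\,\mathcal T\,(I-GL)^{-1}.\tag{2}$$

*Proof.* Put $\psi(\Delta)=\Delta(I-M\Delta)^{-1}$. Since $I-G(L+\Delta)=(I-GL)(I-M\Delta)$,
$$\phi(L+\Delta)-\phi(L)=(I-LG)^{-1}\Delta\,(I-G(L+\Delta))^{-1}=(I-LG)^{-1}\psi(\Delta)(I-GL)^{-1}.$$

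(a) The matrix $\Delta_\theta=\theta\Delta(I-(1-\theta)M\Delta)^{-1}$ satisfies $\psi(\Delta_\theta)=\theta\psi(\Delta)$. The segment therefore consists of the points $\phi(L+\Delta_\theta)$ with $0\le\theta\le1$. As $\phi$ is injective, $\Delta(I-\tau M\Delta)^{-1}\in\mathcal S$ for $0\le\tau<1$. The coefficient of $\tau$ in this expression is $\Delta M\Delta$.

(b) By polarization, $XMX'+X'MX\in\mathcal T$ for $X,X'\in\mathcal T$. Induction gives $X(MX)^j\in\mathcal T$ for all $j$. Since $MX$ is nilpotent, both $\psi$ and its inverse $X\mapsto X(I+MX)^{-1}$ preserve $\mathcal T$, as in [3]. Hence $\psi(\mathcal T)=\mathcal T$. ∎

A QI sparsity subspace is a sparsity preserving GSS [6, proof of Proposition 2]. So the affine set (2) is the GSS restriction for the plant $M$ obtained by closing the loop with $L$. This is what we mean by a re-centered GSS.

**Lemma 2.** *Let $f(x,\pi)$ be a matrix of real polynomials, where $x\in\mathbb R^\alpha$ and $\pi$ ranges over a semialgebraic set $\Omega$. Suppose $f$ has degree at most $e\ge1$ in $x$, and let $f_e$ be its part of degree $e$ in $x$. Suppose that for each $\pi\in\Omega$ there are matrices $U,V$ and an injective linear map $\iota:(\mathbb R^{s\times s})^e\to\mathbb R^\alpha$ with*
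$$U f_e(\iota(Z_1,\dots,Z_e),\pi)\,V=Z_e\cdots Z_1.\tag{3}$$
*If $\dim\Omega<s^2/e$, then almost every $x$ satisfies $f(x,\pi)\ne0$ for all $\pi\in\Omega$.*

The proof is in the Appendix. We now prove the two theorems.

*Proof of Theorem 1.* (a) Replace one block row of $L^0$ by that of $L$ in each round. The subspace $\mathcal T$ of gains in one block row satisfies $\mathcal TM\mathcal T=\{0\}$ for every strictly causal $M$. Lemma 1(b) applies.

(b) Take an optimal ranking $c$, and set
$$L^t=\sum_{c(v)\le t}L_v,\qquad \mathcal T_t=\bigoplus_{c(v)=t}\mathcal S_v.$$
Let $M=(I-GL^{t-1})^{-1}G$ and $X\in\mathcal T_t$. Then $XMX$ is a sum of terms
$$X_bGL_{v_j}G\cdots L_{v_1}GX_a,\qquad c(a)=c(b)=t,\quad c(v_i)<t.$$
In a nonzero term, consecutive members of $a,v_1,\dots,v_j,b$ are equal or joined by an arc. The ranking property forces $a=b$, and acyclicity then forces $j=0$. Hence $XMX=\sum_aX_aGX_a\in\mathcal T_t$. By Lemma 1(b), the pair $L^{t-1},L^t$ is a step. ∎

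*Proof of Theorem 2.* Let $s=\nu^3$, so that $q=\nu s$. For $X\in\mathcal S$, let $X[v]$ be the diagonal $q\times q$ block from $y^v_v$ to $u^v_v$. This is the instantaneous gain of vertex $v$ at time $v$.

We first compute one block of $\Delta M\Delta=\sum_j\Delta G(LG)^j\Delta$. Assign the lag $k-v$ to a signal of vertex $v$ at time $k$. The plant (1) preserves lags, and controllers cannot decrease them. Therefore, for $a\ne b$, the block from $y^a_a$ to $u^b_b$ is
$$f=\sum_{a\to v_1\to\cdots\to v_j\to b}X_bW_{bv_j}X_{v_j}\cdots X_{v_1}W_{v_1a}X_a.\tag{4}$$
Here $X_a=\Delta[a]$, $X_b=\Delta[b]$, and $X_v=L[v]$ for the other vertices. By Lemma 1(a), this block vanishes in every step.

We claim that, for almost every $W$, the sum (4) is nonzero whenever the $X_v$ are diagonal and have rank at least $s$ at all vertices of some path from $a$ to $b$.

Fix such a path $P=(a=v_0,\dots,v_e=b)$, and fix the matrices $W$ on arcs outside $P$. Let $x$ collect the matrices on $P$, and let $\pi=(X_v)_{v\in\mathcal V}$. No other path from $a$ to $b$ uses every arc of $P$, so $f_e$ is the term of (4) belonging to $P$. For $v\in P$, let $E_v$ consist of $s$ unit columns that select nonzero diagonal entries of $X_v$, and put $\hat X_v=E_v^{\mathsf T}X_vE_v$. The substitution
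$$W_{v_iv_{i-1}}=E_{v_i}\hat X_{v_i}^{-1}Z_iE_{v_{i-1}}^{\mathsf T}$$
gives (3) with $U=E_b^{\mathsf T}$ and $V=E_a\hat X_a^{-1}$. Moreover, $\dim\Omega\le\nu q=\nu^5<s^2/e$, because $e<\nu$. Lemma 2, Fubini's theorem and a finite union over $P$ prove the claim.

Now suppose that $L^0,\dots,L^r=L$ is a sequence of steps with $r<\rho(\Gamma)\le\nu$. Write $\Delta^t=L^t-L^{t-1}$ and define
$$c(v)=\max\{t:\ \operatorname{rank}\Delta^t[v]\ge s\}.$$
The set is nonempty, because $\sum_t\Delta^t[v]=(L-L^0)[v]$ has rank $q>rs$. All changes after round $c(v)$ have rank below $s$, and $L[v]$ is invertible. Hence
$$\operatorname{rank}L^t[v]\ge q-(\nu-1)s=s\qquad\text{for }t\ge c(v).$$

Suppose a path joins distinct vertices of label $t$ through vertices of smaller label. By the claim, (4) is then nonzero for the step from $L^{t-1}$ to $L^t$, which is impossible. Thus $c$ is a ranking with $r<\rho(\Gamma)$ labels, a contradiction. The last assertion follows from Theorem 1(b). ∎

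Theorem 2 also limits approximate solutions. Consider the worst-case tracking error
$$J(L)=\min_{\bar u}\max_{\|w\|_\infty\le1}\|u-w\|_\infty=\|\phi(L)-I\|_\infty,$$
where the last norm is the induced one. A bound on this error is a robust state constraint once $u_k-w_k$ is stored in an unobserved state.

**Proposition 1.** *For every acyclic $\Gamma$ and every $\varepsilon>0$, there is a plant (1) with precedence graph $\Gamma$ for which $\rho(\Gamma)$ rounds from $L^0=0$ can achieve $J\le\varepsilon$, while any smaller number of rounds gives $J\ge1=J(0)$.*

*Proof.* Choose $W$ as in Theorem 2, small enough that $J(I)=\|(I-G)^{-1}-I\|_\infty\le\varepsilon$. If $d(0,L)<\rho(\Gamma)$, then $L$ is singular. So is $\phi(L)$, and therefore $J(L)\ge1$. ∎

### 3.1 Generic plants

For a complete acyclic graph on $N$ vertices, Theorem 2 shows that Theorem 1(a) is sharp. We next show that this is the typical situation when information is sparse.

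**Theorem 3.** *Let $m,p\le n$, fix any information structure $\mathcal S$, and let $s$ be a positive integer with $s^2>3N\dim\mathcal S$. For almost every $(A,B,C)$, we have $d(L^0,L)=N$ for all $L^0,L\in\mathcal S$ such that*
$$\operatorname{rank}(L_{k,k}-L^0_{k,k})\ge2Ns\qquad\text{for every }k.$$

*Proof.* The statement is vacuous unless $n\ge2Ns$, so assume this. We show that, for almost every plant, no step has two diagonal blocks $\Delta_{k,k}$ and $\Delta_{l,l}$ of rank at least $2s$.

This suffices. In a sequence of fewer than $N$ steps, the rank hypothesis forces each of the $N$ diagonal blocks to undergo a change of rank at least $2s$. Two of these changes would fall in the same step. Theorem 1(a) supplies the upper bound.

Fix $k<l$. Let $\Omega$ be the set of triples $(L,\Delta,E)\in\mathcal S^3$ in which $\Delta_{k,k}$ and $\Delta_{l,l}$ have rank at least $2s$. Then $\dim\Omega<s^2/N$. Put
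$$f=(\Delta M\Delta-E)_{l,k}.$$
By Lemma 1(a), it is enough to show that, for almost every plant, $f$ has no zero in $\Omega$.

*Case $l=k+1$.* Here $f=\Delta_{l,l}CB\Delta_{k,k}-E_{l,k}$. Fix $B$ of full column rank, and take $x=C$ and $e=1$. Choose matrices with $U\Delta_{l,l}U'=I_s$ and $V'B\Delta_{k,k}V=I_s$. Then $\iota(Z)=U'ZV'$ satisfies (3).

*Case $l>k+1$.* Fix $B$ and $C$ of full rank, and take $x=A$ and $e=l-k-1$. A term of $(\Delta M\Delta)_{l,k}$ with $j$ factors of $G$ has degree at most $l-k-j$ in $A$. The degree is smaller if the term uses an off-diagonal block of $\Delta$. Hence
$$f_e=\Delta_{l,l}CA^eB\Delta_{k,k}.$$

Choose $V$ so that $V_0=B\Delta_{k,k}V$ consists of $s$ independent columns. The row space of $\Delta_{l,l}C$ has dimension at least $2s$. We can therefore choose $U$ so that $U_e=U\Delta_{l,l}C$ consists of $s$ independent rows and $U_eV_0=0$.

Since $\dim\ker U_e=n-s\ge es$, we can extend $V_0$ to $n\times s$ blocks $V_0,\dots,V_{e-1}$ whose columns are jointly independent and lie in $\ker U_e$. Let $V_e$ be a right inverse of $U_e$. Then $[V_0\ \cdots\ V_e]$ has full column rank, so there are $U_0,\dots,U_{e-1}$ with $U_iV_j=\delta_{ij}I_s$. The map
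$$\iota(Z)=\sum_{i=1}^eV_iZ_iU_{i-1}$$
is injective, and $\iota(Z)^eV_0=V_eZ_e\cdots Z_1$. This gives (3).

In both cases, Lemma 2 and Fubini's theorem show that the exceptional plants form a null set. There are finitely many pairs $k<l$. ∎

**Proposition 2.** *Let $m=p=n$ and $I\in\mathcal S$. Suppose each input channel sees at most $\kappa$ output channels, and $n>48\kappa N^5$. For almost every $(A,B,C)$, we have $d(L^0,L)=N$ whenever $L-L^0$ is invertible. In particular, from any starting controller, almost every $L\in\mathcal S$ needs $N$ rounds.*

*Proof.* Take $s=\lfloor n/(2N)\rfloor\ge n/(4N)$. Then $2Ns\le n$ and $s^2>3\kappa nN^3\ge3N\dim\mathcal S$, so Theorem 3 applies. The polynomial $\det(L-L^0)$ is not identically zero on $\mathcal S$, because $I\in\mathcal S$. ∎

For an example, take $D=H=I$, $\|w_k\|_\infty\le1$, and such a plant close to $(A,B,C)=(0,I,I)$. The local policy $u_k=-y_k$ gives
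$$x_{k+1}=(A-BC)x_k+(I-B)w_k,$$
so the worst-case state tends to zero as the plant approaches $(0,I,I)$.

In contrast, any controller obtained from $0$ in fewer than $N$ rounds has a singular block $L_{k,k}$. Choose $\xi\in\ker L_{k,k}$ with $\|\xi\|_\infty=1$. The disturbances $w_k=\pm\xi$ leave $u_k$ unchanged and shift $x_{k+1}$ by $\pm\xi$. The worst-case state therefore has norm at least one, however weak the coupling is.

## 4 Lower Bounds Beyond the Finite Horizon

We turn to time-invariant controllers, as in [3, 7], and allow cycles. Let $G$ be a stable, strictly proper, real rational transfer matrix in discrete time. Let $\mathcal S$ consist of the diagonal proper real rational controllers. Each scalar loop is a vertex, and $a\to b$ for $a\ne b$ when $G_{ba}\ne0$.

A controller is stabilizing exactly when $\phi(L)$ is stable. We now require convex restrictions to consist of stable parameters. The algebraic proof of Lemma 1(a) is unchanged. We write transfer functions in the delay $\lambda=z^{-1}$, so stability means having no pole in $|\lambda|\le1$.

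**Theorem 4.** *Let $\Gamma$ be any directed graph without self-loops.*

(a) *For every plant as above with precedence graph $\Gamma$, we have $d(0,L)\le\rho(\Gamma)$ for each $L\in\mathcal S$ that is stabilizing and remains so when any subset of its loops is switched off.*

(b) *For every $\varepsilon\in(0,1)$, there is a finite impulse response plant with precedence graph $\Gamma$ such that $d(0,I)=\rho(\Gamma)$ and $\|\phi(I)-I\|_{\mathcal H_\infty}\le\varepsilon$, while $\|\phi(L)-I\|_{\mathcal H_\infty}\ge1$ whenever $d(0,L)<\rho(\Gamma)$.*

*Proof.* (a) Use the controllers $L^t$ from the proof of Theorem 1(b). They are stabilizing by hypothesis. Expand $M=\sum_jG(L^{t-1}G)^j$ as a formal series in $\lambda$. The ranking property gives $M_{ba}=0$ for distinct $a,b$ of label $t$. Hence the matrices $\Delta_\theta$ in the proof of Lemma 1 are diagonal, and the segment lies in $\phi(\mathcal S)$. Its points are stable because its endpoints are.

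(b) Assign distinct points $\lambda_P\in(0,1)$ to the paths $P$ of $\Gamma$, including those with one vertex. Let $A_P(b,a)=1$ if $a\to b$ is an arc of $P$, and let the other entries of $A_P$ be zero. Entrywise Lagrange interpolation gives a polynomial matrix with
$$G(0)=0,\qquad G(\lambda_P)=\gamma A_P\quad\text{for all }P.$$
Its precedence graph is $\Gamma$. Choose $\gamma>0$ so small that $\|G\|_{\mathcal H_\infty}\le\varepsilon/2$. Then $\|\phi(I)-I\|_{\mathcal H_\infty}\le\varepsilon$, and (a) applies to $L=I$ by the small gain theorem.

We first show that no stabilizing $L\in\mathcal S$ has a pole at any $\lambda_P$. Write $L=XY^{-1}$ with diagonal, entrywise coprime polynomial matrices, and put $R=Y-GX$. Both $XR^{-1}=\phi(L)$ and $YR^{-1}=I+G\phi(L)$ are stable. By Bézout's identity, so is $R^{-1}$. After reordering the vertices, $R(\lambda_P)$ is triangular with diagonal $Y(\lambda_P)$. Hence $Y(\lambda_P)$ is invertible.

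Now let $0=L^0,\dots,L^r=L$ be steps, with $\|\phi(L)-I\|_{\mathcal H_\infty}<1$. By the maximum principle, $\phi(L)(\lambda_P)$ is invertible. Thus $L_v(\lambda_P)\ne0$ for all $v$ and $P$. In particular, every loop changes at least once. Let $c(v)$ be the last round in which loop $v$ changes.

Suppose a path $P$ with $e$ arcs joins distinct vertices $a,b$ of label $t$ through smaller labels. Its interior loops already have their final values in $L^{t-1}$. For $M=(I-GL^{t-1})^{-1}G$, we get
$$M_{ba}(\lambda_P)=\gamma^e\prod_{v\text{ interior to }P}L_v(\lambda_P)\ne0.$$
With $\Delta=L^t-L^{t-1}$, the off-diagonal entry $(\Delta M\Delta)_{ba}=\Delta_bM_{ba}\Delta_a$ is then a product of nonzero rational functions. This contradicts Lemma 1(a). So $c$ is a ranking, and $r\ge\rho(\Gamma)$. ∎

For instance, the $k\times k$ grid has tree-depth $\Theta(k)$. A grid of $\nu$ loops can thus require on the order of $\sqrt\nu$ rounds, although every loop has at most four neighbors. Part (b) is a worst-case statement, and the order of its plant can grow exponentially or faster with the number of loops.

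## 5 Application to Platooning

The lower bounds so far use large or specially constructed plants. We now show that the same phenomenon occurs in the predecessor-following platoon of [6].

### 5.1 Setting up the model

Take $\nu$ vehicles with unit mass and unit sampling time. In this section, $p_i$ and $v_i$ are the deviations of position and velocity from the nominal formation. They start at zero and obey
$$p_{i,k+1}=p_{i,k}+v_{i,k}+\tfrac12u_{i,k}+w^p_{i,k},\qquad v_{i,k+1}=v_{i,k}+u_{i,k}+w^v_{i,k}.$$
Each scalar disturbance ranges independently over $[-1,1]$.

Vehicle $i$ knows the history of $v_i$ and of its spacing error $e_i=p_{i-1}-p_i$. We set $p_0=0$, so the leader measures its own position. Unlike the simulation in [6], we take noise-free sensors and impose no force limit.

Let $\mu(L)$ be the largest $|e_{i,k}|$ over all vehicles, times $k\le N$ and disturbances, with zero offset. By symmetry of the disturbances, an offset cannot reduce it. Define
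$$\mu_r=\inf\{\mu(L):d(0,L)\le r\},\qquad \mu^\star=\inf_{L\in\mathcal S}\mu(L).$$

### 5.2 Performance bounds after $r$ rounds

**Theorem 5.** *We have $\mu^\star\le5\nu$ for every $N$, and $\mu_r=\mu^\star$ when $2^r>\nu$. If $2\le2^r\le\nu$, then*
$$\frac{N}{2^r}\ \le\ \mu_r\ \le\ \frac{4N}{2^r}+O(\nu^2),$$
*where the implied constant is absolute.*

*Proof.* Let $\lambda$ be the unit delay, $\nabla=1-\lambda$ and $F=(\lambda+\lambda^2)/2$. The map from a vehicle's force to its position is $\Pi=\nabla^{-2}F$. Partition matrices by vehicle. Then $G$ is block lower bidiagonal, with $G_{i,i-1}=\begin{bmatrix}\Pi\\0\end{bmatrix}$.

The precedence graph is contained in a path, and each vehicle's gains form a QI subspace. Let $\operatorname{ord}_2(i)$ be the exponent of $2$ in $i$. The labels $1+\operatorname{ord}_2(i)$ form a ranking, so Theorem 1(b) gives $\mu_r=\mu^\star$ when $2^r>\nu$.

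The local parameters $R_i=L_i(I-G_{ii}L_i)^{-1}=[R_i^e\ \ R_i^v]$ range freely over causal maps. They satisfy $u_i=R_i\eta_i+R_i^e\Pi u_{i-1}$, where the last term is absent for $i=1$. Therefore $Q$ is block lower triangular, with $Q_{ii}=R_i$ and
$$Q_{ji}=R^e_j\Pi\cdots R^e_{i+1}\Pi R_i=Q_{j,h+1}G_{h+1,h}Q_{hi}\qquad(i\le h<j).\tag{5}$$

*Lower bound.* Call $j-i+1$ the length of the block $Q_{ji}$. Suppose all blocks of $Q$ of length at least $\ell$ vanish, and let $Q'$ be one step away. Split a block of length at least $2\ell$ as in (5), into two blocks of length at least $\ell$. Applying (5) to $(Q+Q')/2$, and then to $Q'$, gives
$$\tfrac12Q'_{ji}=\tfrac14Q'_{j,h+1}G_{h+1,h}Q'_{hi}=\tfrac14Q'_{ji}.$$
Hence $Q'_{ji}=0$. By induction from $Q=0$, all blocks of length at least $2^r$ vanish after $r$ rounds.

Now take $w^p_{i,k}=1$ and $w^v_{i,k}=0$ for all $i,k$. In open loop the vehicles drift together, so $\eta_i=0$ for $i\ge2$. Vehicle $j=2^r$ applies the force $Q_{j1}\eta_1=0$, and thus $p_{j,N}=N$. Since $\sum_{i\le j}e_{i,N}=-N$, some spacing error has magnitude at least $N/2^r$.

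*A family of controllers.* Write $u_i=u_i'+u_i''$, and choose
$$u_i'=-(1+\nabla/2)\nabla\eta_i^v=-(1+\nabla/2)\lambda w_i^v.$$
Using $F=\lambda(1-\nabla/2)$, we obtain
$$p_i=\Pi u_i''+\omega_i,\qquad \omega_i=\tfrac14\lambda^2w_i^v+\nabla^{-1}\lambda w_i^p.$$
Let $\Lambda_i$ be a time mask, which multiplies each sample by $0$ or $1$. Choose $u_i''=\nabla\Lambda_i\nabla(p_{i-1}-\omega_i)$. Since $p_{i-1}-\omega_i=\eta_i^e+\Pi u_{i-1}-\Pi u_i'$, this is an admissible controller with $R_i^e=\nabla\Lambda_i\nabla$.

Put $a_i=\nabla p_i$, $b_i=\nabla\omega_i$ and $f_i=a_{i-1}-b_i$. Using $1-F=\nabla(1+\lambda/2)$, we get
$$a_i=b_i+F\Lambda_if_i,\qquad e_i=(1+\lambda/2)f_i+F\nabla^{-1}(I-\Lambda_i)f_i.\tag{6}$$
As $\|b_i\|_\infty\le3/2$, induction gives $\|a_i\|_\infty\le3i$ and $\|f_i\|_\infty\le3\nu$. Taking every $\Lambda_i=I$ proves $\mu^\star\le5\nu$.

*Masks reachable in $r$ rounds.* Let $\ell=2^{r-1}$. Split the times $0,\dots,N-1$ into consecutive, possibly empty phases $\sigma=1,\dots,\ell$, each of length at most $\lceil N/\ell\rceil$. Call vehicle $i$ *off* in phase $\sigma$ if $i\equiv\sigma\pmod\ell$. Its mask is zero in that phase and at the last two instants of every phase, and is one elsewhere.

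Label each unit entry of $\Lambda_i$ in phase $\sigma$ by $1+\operatorname{ord}_2(i-\sigma)$, which is at most $r-1$. In round $t\le r-1$, keep all $R_i^v=0$ and raise the entries of label $t$ linearly from zero to one. By (5),
$$Q_{ji}=[\,\nabla\Lambda_jF\Lambda_{j-1}\cdots F\Lambda_i\nabla\quad 0\,].$$
The operator $F$ delays by one or two samples, so all mask entries in a nonzero term belong to the same phase. Within a phase, any two vehicles of label $t$ are separated by a vehicle whose mask is still zero there. Each nonzero term thus has at most one varying factor, and $Q$ moves along a segment.

In round $r$, set all the $R_i^v$ to their final values. This is also a step, because (5) is affine in them.

*Upper bound.* Let $K$ be an interval within one phase, and let $\Sigma$ denote summation over $K$. Telescoping gives $|\Sigma b_i|\le|K|+1/2$. By the first identity in (6),
$$\Sigma a_i=\begin{cases}\Sigma b_i+O(\nu)&\text{if vehicle }i\text{ is off in this phase},\\ \Sigma a_{i-1}+O(\nu)&\text{otherwise.}\end{cases}$$
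Hence $|\Sigma a_i|\le|K|+O(\nu^2)$ and $|\Sigma f_i|\le2|K|+O(\nu^2)$.

The mask $\Lambda_i$ vanishes on one phase and at no more than $2\ell\le\nu$ further instants. The second identity in (6) now gives $|e_{i,k}|\le2\lceil N/\ell\rceil+O(\nu^2)$, as required. ∎

In particular, for $\nu\ge2$, every sparsity preserving subspace in the sense of [6], whether or not it is a GSS, gives a spacing error of at least $N/2$. For $N>5\nu^2$, the feasible specification $|e_{i,k}|\le5\nu$ takes exactly $\lfloor\log_2\nu\rfloor+1$ rounds from the open loop.

## 6 Conclusions

We measured the distance from quadratic invariance by the number of successive convex Youla restrictions needed to reach a controller. For QI groups of gains with an acyclic precedence graph, the worst case from the open loop is the ranking number. For generic large plants with sparse information, it is the horizon. Re-centered GSS already attain both values, so other convex restrictions can improve individual instances but not these bounds. In the platoon, the number of rounds controls the spacing error through the rate $N/2^r$.

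Two questions remain open. For graphs with cycles, we proved the ranking number lower bound only with time-invariant controllers, and memory may allow shorter schedules over a finite horizon. Also, our schedules choose their intermediate controllers using the target. It would be useful to know when they can be found efficiently from the cost alone.

## Appendix: Proof of Lemma 2

Fix $\pi$ and work over $\mathbb C$. If $Z_e\cdots Z_1=0$, the coranks $c_i$ of the $Z_i$ satisfy $\sum_ic_i\ge s$. The $s\times s$ matrices of corank $c$ have codimension $c^2$. Since $\sum_ic_i^2\ge s^2/e$, the set $\{Z_e\cdots Z_1=0\}$ has dimension at most $es^2-s^2/e$.

Let $\mathcal Y$ be an irreducible component of the cone $\{f_e=0\}\subseteq\mathbb C^\alpha$. It contains the origin, so it meets the complexified image $\mathcal W$ of $\iota$, which has dimension $es^2$. The affine dimension theorem [16, I.7.1] and (3) give
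$$\dim\mathcal Y+es^2-\alpha\ \le\ \dim(\mathcal Y\cap\mathcal W)\ \le\ es^2-s^2/e.$$
Thus $\dim\{f_e=0\}\le\alpha-s^2/e$.

The same bound holds for $\{f=0\}$. Indeed, the projective closure of a component of dimension $j\ge1$ meets the hyperplane at infinity in dimension $j-1$ [16, I.7.2]. The forms $f_e$ vanish on this intersection, so $j\le\dim\{f_e=0\}$. Isolated points satisfy the bound trivially. The real zero set has no larger dimension than the complex one.

Finally, consider the semialgebraic set $\{(x,\pi):\pi\in\Omega,\ f(x,\pi)=0\}$. Its dimension is at most $\dim\Omega$ plus the largest dimension of a fiber over $\Omega$ [17]. This is at most $\dim\Omega+\alpha-s^2/e<\alpha$. Its projection to $\mathbb R^\alpha$ therefore has dimension below $\alpha$, and has measure zero. ∎
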